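# Sharp Thresholds for the Existence of the Multi-Complementary and Unlabeled Risk Minimizer

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-complementary and unlabeled learning trains a classifier by minimizing an unbiased estimate of the classification risk. This estimate can be negative, and it need not have a minimizer. We ask how many samples are needed before the minimizer exists, for the linear model with softmax cross-entropy, $K$ classes and $d$ features. We first give a necessary sample size that holds for every distribution satisfying a moment condition. We then determine the exact phase transition for Gaussian features, throughout the range in which the objective is convex. With $c\le K/2$ complementary labels per sample, the smallest possible threshold is
$$n=(1+o(1))\,\frac{d\,K^2(K-c)}{2c\ln K}$$
as $d\to\infty$ and then $K\to\infty$. Unlabeled data cannot improve this value, and on some problems they raise the threshold by an unbounded factor. The phase transition rests on a short substitute for Gordon's inequality that applies to matrix-valued parameters.

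## 1 Introduction

Exact labels are expensive, and it is often easier to name classes to which a sample does not belong. Complementary-label learning uses such information through unbiased risk estimators [2, 3, 4]. Cao, Liu and Xu [1] extended these estimators to *multi-complementary and unlabeled learning* (MCUL), which combines unlabeled samples with samples carrying any number of complementary labels.

Unbiased estimators can take negative values. This was observed on MNIST even for a linear model [3]. It has led to non-negative corrections [3, 5], an analysis of gradient variance [6] and losses that are bounded below [7]. In [1], the losses are replaced by their absolute values for flexible models. Learning with many classes remains a recognized difficulty [8].

These works do not determine the sample size at which the problem disappears. The error bounds of [1] assume a bounded loss, so they do not address it. It is also unclear whether unlabeled data, which can reduce the variance of a risk estimator [9], offer a remedy.

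In this paper, we ask *when the MCUL minimizer exists*. Our contributions are the following.

- We prove a necessary sample size for a broad class of distributions, valid for all weights and any amount of unlabeled data. For a single complementary label it is asymptotically $dK^3/(2\ln K)$, although the model has only $d(K-1)$ parameters.
- We find the exact threshold for Gaussian features, for every $K$ and every mixture of label-set sizes. It shows that the constant above is optimal.
- We quantify the effect of unlabeled data. With ten classes, one complementary label and uninformative Gaussian features, they save less than 4% of the labeled samples in the convex range. On low-noise binary problems, they can raise the threshold by an arbitrarily large factor.

Section 2 reviews the estimator and earlier existence results. Sections 3 and 4 give the necessary sample size and the exact threshold. Section 5 studies unlabeled data, and Section 6 concludes. The longer proofs are in the appendix.

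## 2 Review of Risk Estimators and Their Minimizers

### 2.1 Multi-Complementary and Unlabeled Learning

Let $(x,y)$ have law $p$ on $\mathbb R^d\times\{1,\dots,K\}$. For each $c\in\{1,\dots,K-1\}$, we observe $n_c$ pairs $(x_i^c,\overline Y_i^c)$. Given $(x,y)$, the set $\overline Y$ is uniform among the $c$-sets that avoid $y$. We also observe $n_u$ unlabeled points $x_i^u$. All samples are independent.

For a loss $\ell$, put $\mathcal L(g)=\sum_y\ell(g,y)$. The estimator of [1], applied to the linear model $g(x)=Wx$, is
$$
\hat R(W)=\frac{\gamma}{n_u}\sum_{i}\mathcal L(Wx_i^u)+\sum_c\frac{\alpha_c}{n_c}\sum_{i}\Big[(1-\gamma)\mathcal L(Wx_i^c)-\frac{K-1}{c}\sum_{y\in\overline Y_i^c}\ell(Wx_i^c,y)\Big].\tag{1}
$$
Here $\gamma\in[0,1]$ and $\alpha$ is a probability vector. We discard groups of weight zero. A bias is included by making one feature constant.

We use the softmax cross-entropy $\ell(g,y)=\operatorname{lse}(g)-g_y$, where $\operatorname{lse}(g)=\ln\sum_ke^{g_k}$. If $\gamma=0$ and only $c=K-1$ is used, minimizing (1) is maximum likelihood. We call this the *classical case*.

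### 2.2 Existence in the Classical Case

For two classes and labels independent of the features, Cover's theorem [10] gives the threshold $n=2d$. Candès and Sur [11] found the threshold for binary logistic regression with Gaussian features.

The usual tools, Gordon's inequality [12] and the conic kinematic formula [13], concern one vector in a random subspace. With $K$ classes, $K-1$ coupled vectors must lie in the same random subspace. Multiclass estimators have instead been described by matrix fixed-point equations, using message passing [14] or the Kac–Rice formula [15]. Montanari and Zhou [16] study the related question of which low-dimensional projections of a Gaussian cloud can be found.

To our knowledge, no existence threshold has been determined for (1) outside the classical case.

## 3 A Necessary Sample Size for General Distributions

***Notations and Settings:*** Adding a multiple of $\mathbf 1$ to $g$ does not change the loss. We therefore let $W$ map into $\mathcal H=\{g\in\mathbb R^K:\sum_kg_k=0\}$. We write $\max g$ for the largest coordinate, and matrix norms are Frobenius norms unless marked otherwise. Put
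$$\theta=K\gamma,\qquad \nu_c=\frac{K-1-c}{c},\qquad w(\overline Y)=\frac{K-1}{K}\mathbf 1-\frac{K-1}{|\overline Y|}\mathbf 1_{\overline Y}.$$
Then $\mathbb E[w\mid x,y]=e_y-\mathbf 1/K$.

Let $N$ be the total number of samples. Give each unlabeled sample the pair $(a,v)=(\theta N/n_u,\,0)$, and each sample in group $c$ the pair $(a,v)=\frac{\alpha_cN}{n_c}(1-\theta,\,w)$. Since $\mathcal L=K\operatorname{lse}$ on $\mathcal H$,
$$\hat R(W)=\frac1N\sum_{i=1}^N\big[a_i\operatorname{lse}(Wx_i)-\langle v_i,Wx_i\rangle\big].$$
This separation into a label-free part and a linear part is familiar for corrected losses [17]. Define
$$h_i(g)=a_i\max g-\langle v_i,g\rangle,\qquad F(W)=\frac1N\sum_ih_i(Wx_i).$$

**Lemma 1.** *If $F(W)<0$ for some $W$, then $\inf\hat R=-\infty$. If $\gamma\le1/K$, then $\hat R$ is convex and $\hat R\ge F$. If in addition $F(W)>0$ for all $W\ne0$, then $\hat R$ has a unique minimizer.*

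*Proof.* The function $F$ is positively homogeneous, and $\hat R-F$ is bounded because $0\le\operatorname{lse}-\max\le\ln K$. This gives the first claim. If $\gamma\le1/K$, then all $a_i\ge0$, which gives the second.

Positivity of $F$ makes $\hat R$ coercive. Moreover, $F(W)+F(-W)>0$ forces $Wx_i\neq0$ for some $i$ with $a_i>0$. Since $\operatorname{lse}$ is strictly convex on $\mathcal H$, the minimizer is unique. ∎

**Remark 1.** For $\gamma\le1/K$, the empirical risk takes a negative value if and only if it is unbounded below. Our thresholds therefore also locate the onset of negative risk. The value $\gamma=0.1$ used in [1] lies in this range for seven of its nine datasets.

When all sizes in use satisfy $c\le K-2$, define
$$n_{\rm eff}=\sum_c\frac{n_c}{\nu_c},\qquad\lambda=\max_c\frac1{\nu_c},\qquad\Lambda=\max(1,\lambda).$$
Let $n_{\min}$ be the size of the smallest group in use, including the unlabeled group if $\gamma>0$.

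**Theorem 2 (Necessary sample size).** *Suppose all sizes satisfy $c\le K-2$, and*
$$0<\mathbb E\langle b,x\rangle^2\le M\big(\mathbb E|\langle b,x\rangle|\big)^2<\infty\quad\text{for all }b\ne0.\tag{2}$$
*Suppose also that*
$$\delta:=K-1-\lambda-\tfrac12\Lambda\ln K-\sqrt{2(n_{\rm eff}/d)\ln K}>0.$$
*Then, for every $\gamma\in[0,1]$ and every $\alpha$,*
$$\Pr\big(\inf\hat R=-\infty\big)\ge1-\frac{C_KM}{\delta^2}\Big(\frac1{\sqrt d}+\frac1{n_{\min}}\Big),$$
*where $C_K$ depends only on $K$.*

Appendix A gives the proof. No assumption is made on the relation between $x$ and $y$. Condition (2) holds with a universal $M$ for Gaussian and, more generally, log-concave features, with or without a bias.

## 4 The Exact Threshold for Gaussian Features

In this section, $K$, $\alpha$ and $\gamma\le1/K$ are fixed. We assume that, after an invertible linear change of features,
$$x=(z,x'),\qquad x'\sim N(0,I_{d-d_0})\ \text{ independent of }(z,y).$$
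The law of $(z,y)$ on $\mathbb R^{d_0}\times\{1,\dots,K\}$ is fixed and has $\mathbb E\|z\|^2<\infty$. This includes Gaussian multi-index models and Gaussian mixtures with a common covariance.

We assume that every class has positive probability, and that the classes overlap:
$$\mathbb E\big[\max(Bz)-(Bz)_y\big]>0\quad\text{for every nonzero linear }B:\mathbb R^{d_0}\to\mathcal H.\tag{3}$$
This ensures that the population risk has a minimizer.

Let $N\to\infty$ with $d/N\to\kappa\in(0,\infty)$. For the groups in use, assume $n_c/N\to\pi_c>0$ and $n_u/N\to\pi_u>0$. Call $\xi_i=(z_i,a_i,v_i)$ the *mark* of sample $i$, and let $\xi=(z,a,v)$ have the limiting empirical law of the marks. The function $h_\xi(g)=a\max g-\langle v,g\rangle$ is the support function of
$$\mathcal C_\xi=a\Delta-v,\qquad\Delta=\operatorname{conv}\{e_k-\mathbf 1/K:1\le k\le K\}.$$

Let $G$ be standard Gaussian on $\mathcal H$ and independent of $\xi$. Let $\mathcal U_\kappa$ be the set of $\mathcal H$-valued functions $U=U(\xi,G)$ with $\mathbb E[UU^\top]\preceq\kappa I$.

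**Definition 1 (Critical ratio).** A *witness at level $\kappa$* consists of linear maps $B:\mathbb R^{d_0}\to\mathcal H$ and $S:\mathcal H\to\mathcal H$, not both zero, and some $U\in\mathcal U_\kappa$, such that
$$\mathbb E\,h_\xi\big(Bz+S(G+U)\big)\le0.$$
The *critical ratio* $\kappa^*$ is the infimum of the levels at which a witness exists.

The vector $Bz+SG$ represents the score of a fresh sample. The term $SU$ represents the displacement of a training score caused by overfitting.

**Theorem 3 (Phase transition).** *We have $0<\kappa^*\le1$, and the following hold with probability tending to one.*

1. *If $\kappa<\kappa^*$, then $\hat R$ is non-negative and has a unique minimizer.*
2. *If $\kappa>\kappa^*$ and we are outside the classical case, then $\inf\hat R=-\infty$.*

The proof, in Appendix C, uses two lemmas. The first takes the place of Gordon's inequality.

**Lemma 4.** *Let $X$ be an $N\times D$ standard Gaussian matrix with rows $x_i$, where $D/N\to\kappa$. Let $\xi_1,\dots,\xi_N$ be deterministic points of a closed Euclidean set $\Xi$. Suppose their empirical laws have bounded second moments and converge to the law of $\xi$.*

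*Let $\psi:\Xi\times\mathcal H\to\mathbb R$ be continuous, and convex and $L$-Lipschitz in its second argument, with $|\psi(\xi,0)|\le L(1+\|\xi\|)$. Then for every $r>0$,*
$$\min_{\|\Theta\|\le r}\frac1N\sum_i\psi(\xi_i,\Theta x_i)\ \ge\inf_{\|S\|\le r,\ U\in\mathcal U_\kappa}\mathbb E\,\psi\big(\xi,S(G+U)\big)-o_P(1).$$

Appendix B proves this by averaging the minimizer over a small perturbation of $X$. Convexity shows that the average is almost as good, and integration by parts controls its training scores. The second step uses Stein's formula in the manner of Bellec and Zhang [18]. Stability under such perturbations is also central to low-degree lower bounds [19].

We apply Lemma 4 both to the column space of the design and to its orthogonal complement. The next lemma shows that the two resulting bounds meet.

**Lemma 5.** *Let $T=S(G+U)$ and $Q=S'(G+U')$, where $U\in\mathcal U_\kappa$ and $U'\in\mathcal U_{\kappa'}$. There is an orthogonal map $O$ such that $Q_O=Q(\xi,OG)$ satisfies*
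$$\mathbb E\langle T,Q_O\rangle\ge\tfrac12(1-\kappa-\kappa')\,\|S^\top S'\|_*,$$
*where $\|\cdot\|_*$ is the nuclear norm. The pairs $(\xi,Q_O)$ and $(\xi,Q)$ have the same law.*

*Proof.* Choose $O$ so that $P=S^\top S'O$ is symmetric positive semidefinite. Then $U''=O^\top U'(\xi,OG)$ belongs to $\mathcal U_{\kappa'}$, and $\langle T,Q_O\rangle=(G+U)^\top P(G+U'')$. In an eigenbasis of $P$, each coordinate satisfies
$$2\,\mathbb E(G_j+U_j)(G_j+U_j'')=\mathbb E(G_j+U_j+U_j'')^2+1-\mathbb EU_j^2-\mathbb E(U_j'')^2\ge1-\kappa-\kappa'.$$
Multiply by the eigenvalues and sum. The last claim follows from the rotation invariance of $G$. ∎

**Remark 2.** In the classical case with $K=2$, write $y=\pm1$. Definition 1 then gives $\kappa^*=\min_b\mathbb E(y\langle b,z\rangle+G)_-^2$, which is the formula of [11].

## 5 The Effect of Unlabeled Data

We keep the setting of Section 4. Let $m_K$ be the expected maximum of $K$ independent standard normal variables, and put
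$$A_K=\frac{(K-1)^2}{Km_K^2},\qquad V_c=\frac{(K-1)(K-c)}{c}=K\nu_c+1.$$

### 5.1 Balanced Classes

**Theorem 6 (Explicit threshold).** *Suppose that $z\equiv1$, that $y$ is uniform, and that we are outside the classical case. Then*
$$\kappa^*=1-\frac1{K-1}\min_{t>0}\mathbb E\operatorname{dist}^2(G,t\,\mathcal C_\xi),\tag{4}$$
*and*
$$A_K\sum_c\frac{\alpha_c^2}{\pi_c}\frac{(V_c-1+\theta)^2}{V_c}\ \le\ \frac1{\kappa^*}\ \le\ A_K\Big[\sum_c\frac{\alpha_c^2}{\pi_c}\big(V_c+(1-\theta)^2\big)+\frac{\theta^2}{\pi_u}\Big].\tag{5}$$
*The last term is omitted when $\gamma=0$. For any other law of $(z,y)$ with $y$ uniform, $\kappa^*$ is at most the value in (4).*

Appendix D gives the proof. Formula (4) has the form of a statistical dimension [13].

**Corollary 7 (Optimality of Theorem 2).** *Suppose all sizes satisfy $c\le K-2$, and $n_{\rm eff}/d\to\rho$ with $d,n_{\min}\to\infty$. Put*
$$\rho^-=\frac{(K-1-\lambda-\frac12\Lambda\ln K)_+^2}{2\ln K},\qquad\rho^+=A_K(K+2\lambda).$$
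*With probability tending to one:*

1. *If $\rho<\rho^-$, no minimizer exists. This holds for any distributions satisfying (2) with bounded $M$, any $\alpha$, and any $\gamma\in[0,1]$.*
2. *If $\rho>\rho^+$, the minimizer exists in the setting of Theorem 6 with $\gamma=0$ and $\alpha_c\propto\pi_c/\nu_c$.*

*If $K\to\infty$ with $\lambda=o(K/\ln K)$, both $\rho^-$ and $\rho^+$ equal $(1+o(1))K^2/(2\ln K)$.*

*Proof.* The first claim is Theorem 2. For the second, $V_c+1\le(K+2\lambda)\nu_c$, so (5) gives $1/\kappa^*\le\rho^+/\sum_c(\pi_c/\nu_c)$. Apply Theorem 3. The last claim follows from $m_K^2\sim2\ln K$. ∎

The condition on $\lambda$ holds when all $c\le K/2$. For a single size, we obtain the formula in the abstract.

**Table 1.** Labeled samples per feature for $K=10$ and a single size $c$, using $m_{10}\approx1.5388$. The last two columns refer to Theorem 6.

| $c$ | Necessary by Theorem 2 | Threshold for $\gamma=0$ | Threshold for $\gamma=1/K$, as $n_u/n_c\to\infty$ |
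|---|---|---|---|
| 1 | 103.6 | between 270.2 and 280.6 | 277.1 |
| 2 | 43.4 | between 116.4 and 126.6 | 123.2 |
| 5 | 6.9 | between 24.3 and 34.3 | 30.8 |

The lower ends of the intervals hold for every $\gamma\le1/K$ and every proportion of unlabeled data. For $c=1$, the possible saving is therefore below 4%.

### 5.2 Low-Noise Labels

**Theorem 8.** *Fix $B_0$ such that all differences $(B_0z)_k-(B_0z)_l$, $k\ne l$, have bounded densities. Let $p(y\mid z)\propto\exp(\beta(B_0z)_y)$ with $\beta\ge1$.*

1. *Outside the classical case, $\kappa^*\le C/\beta^2$.*
2. *In the classical case with $K=2$ and $z\sim N(0,1)$, we have $\kappa^*\ge1/(C\beta)$.*

*The constant $C$ does not depend on $\beta$.*

Appendix E gives the proof. The order in part 2 is known [11, 20], and we include it for comparison.

**Remark 3.** For two classes, a complementary label is an ordinary label. Without unlabeled data, $O(\beta d)$ labeled samples give a minimizer. With any fixed $\gamma\in(0,1/2]$ and any fixed proportion of unlabeled data, $\Omega(\beta^2d)$ are needed. Thus the unlabeled term can raise the threshold by an unbounded factor.

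## 6 Conclusion

We determined when the MCUL cross-entropy risk has a minimizer over linear models with Gaussian features, for all $\gamma\le1/K$. A matching bound for general features shows that the best possible threshold for a single complementary label is asymptotically $dK^3/(2\ln K)$, with or without unlabeled data.

Two cases are only partly covered. For $\gamma>1/K$, where the objective need not be convex, we prove the necessary condition but no exact threshold. In the classical case, Theorem 3 gives only the existence half.

## Appendix

### A. Proof of Theorem 2

We construct a random $W$ with $F(W)<0$. Write $\rho=n_{\rm eff}/d$ and $n=\sum_cn_c$. The condition $\delta>0$ implies $n\le C_Kd$. The constant $C_K$ may change from line to line.

**Normalization.** Lewis's theorem [21] states that an integrable random vector not supported on a proper linear subspace has an invertible linear image satisfying
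$$\mathbb E\big[xx^\top/\|x\|\big]=I/d,$$
where the integrand is zero at $x=0$. Such a change preserves both (2) and $\inf\hat R$, so we assume this identity. Taking the trace and using Cauchy–Schwarz give
$$\mathbb E\|x\|=1,\qquad\mathbb E\|Ax\|\le\|A\|/\sqrt d\quad\text{for every matrix }A.\tag{6}$$
Also, $\mathbb E\|x\|^2\le M\sum_j(\mathbb E|x_j|)^2\le M(\mathbb E\|x\|)^2=M$.

Put $t(x)=\min(\sqrt{\|x\|},3/2)\,x/\|x\|$, with $t(0)=0$. Since $s\min(\sqrt s,3/2)\ge(3s-1)/2$ for $s\ge0$,
$$\|t\|\le\tfrac32,\qquad\mathbb E[tt^\top]\preceq I/d,\qquad\tau:=\mathbb E\langle t,x\rangle\ge1.$$

For a sample in group $c$, let $\eta=(w-e_y+\mathbf 1/K)/\nu_c$. Its coordinates are $0$ at $y$, $-1$ on $\overline Y$, and $1/\nu_c$ elsewhere. Given $(x,y)$, they are centered and have variance at most $1/\nu_c$. Moreover, $\langle w,\eta\rangle=K-1$. Define
$$W=\sum_{j\text{ labeled}}\eta_jt_j^\top,\qquad t_j=t(x_j).$$

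**Mean.** Suppose that each of $K$ variables is a sum of independent centered terms bounded by $b$, with total variance at most $\sigma^2$. Their expected maximum is then at most $\sqrt{2\sigma^2\ln K}+\frac b3\ln K$ [22, Chapter 2].

For fixed $x$, this applies to the coordinates of $Wx$ with $\sigma^2=\rho\|x\|^2$ and $b=\frac32\Lambda\|x\|$. Hence, for an independent sample $x$,
$$\mu:=\mathbb E\max(Wx)\le\sqrt{2\rho\ln K}+\tfrac12\Lambda\ln K.$$

For a labeled sample $i$, write $Wx_i=W_{-i}x_i+\langle t_i,x_i\rangle\eta_i$, where $W_{-i}$ omits term $i$. Let $\mu_i=\mathbb E\max(W_{-i}x_i)$. Jensen's inequality and $\mathbb E|\langle t_i,x\rangle|\le d^{-1/2}$ give
$$\mu-\Lambda/\sqrt d\le\mu_i\le\mu.$$
Since $\eta_i$ is conditionally centered, $\max\eta_i\le\lambda$ and $\langle t_i,x_i\rangle\ge0$,
$$\mu_i\le\mathbb E\max(Wx_i)\le\mu_i+\lambda\tau.$$
Finally, $W_{-i}$ is centered and independent of sample $i$, so $\mathbb E\langle w_i,Wx_i\rangle=(K-1)\tau$.

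If $\theta\le1$, these bounds give $\mathbb EF(W)\le\mu-(K-1-\lambda)\tau\le-\delta$. If $\theta>1$, they give $\mathbb EF(W)\le\mu+(\theta-1)\Lambda/\sqrt d-(K-1)$. In both cases,
$$\mathbb EF(W)\le-\delta+K\Lambda/\sqrt d.$$
We may assume that this is at most $-\delta/2$. Otherwise the claimed probability bound is vacuous for a suitable $C_K$.

**Variance.** The variable $F(W)$ is a bounded linear combination of group averages of $\phi_i=\max(Wx_i)$ or $\phi_i=\langle w_i,Wx_i\rangle$. In either case, $\phi_i$ is a convex, $C_K$-Lipschitz function of $Wx_i$, and $\mathbb E\phi_i^2\le C_KM$.

Take $i\ne l$ in the same group, and let $W'$ omit their terms from $W$, if any. Deleting term $l$ from $W$ changes $\phi_i$ by at most $C_K\sqrt{M/d}$ in $L^2$, and the same holds with $i$ and $l$ exchanged. After these deletions, the two variables are independent given $W'$, with a common conditional mean $m(W')$. Thus
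$$\operatorname{Cov}(\phi_i,\phi_l)\le\operatorname{Var}m(W')+C_KM/\sqrt d.$$

The function $m$ is convex, and it is $C_K/\sqrt d$-Lipschitz by (6). Let $J$ be a subgradient at $W'$. The Efron–Stein inequality [22] states that $\operatorname{Var}Z\le\sum_j\mathbb E(Z-Z^{(j)})_+^2$, where $Z^{(j)}$ resamples input $j$. Denoting independent copies by tildes, we obtain
$$\operatorname{Var}m(W')\le\sum_j\mathbb E\langle J,\eta_jt_j^\top-\tilde\eta_j\tilde t_j^\top\rangle^2\le\frac{C_K}d\,\mathbb E\Big\|\sum_jt_jt_j^\top\Big\|_{\rm op}.$$
Now $\mathbb E\|\sum_jt_jt_j^\top\|^2\le\frac{81}{16}n+n^2/d\le C_Kd$, so $\operatorname{Var}m(W')\le C_K/\sqrt d$. It follows that
$$\operatorname{Var}F(W)\le C_KM\big(d^{-1/2}+n_{\min}^{-1}\big).$$
Chebyshev's inequality and Lemma 1 finish the proof. ∎

### B. Proof of Lemma 4

We use three standard Gaussian facts. The first is the Poincaré inequality $\operatorname{Var}f\le\mathbb E\|\nabla f\|^2$ [22]. The second is $\mathbb E\|X\|_{\rm op}\le\sqrt N+\sqrt D$ [23]. The third is the second-order Stein formula [18]: for a standard Gaussian vector $x$ and a vector field $f$ with $f,\nabla f\in L^2$,
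$$\mathbb E\big(\langle x,f\rangle-\operatorname{div}f\big)^2=\mathbb E\|f\|^2+\mathbb E\operatorname{tr}\big((\nabla f)^2\big)\le\mathbb E\|f\|^2+\mathbb E\|\nabla f\|^2.\tag{7}$$

**Step 1: a divergence inequality.** Write $\partial_{ij}=\partial/\partial X_{ij}$. For $f:\mathbb R^{N\times D}\to\mathbb R^D$ with $f,\nabla f\in L^2$, put $\operatorname{div}_if=\sum_j\partial_{ij}f_j$. We claim that
$$\sum_i\mathbb E(\operatorname{div}_if)^2\le D\,\mathbb E\|f\|^2+\mathbb E\|\nabla f\|^2.\tag{8}$$

First suppose that $f$ has pure Hermite degree $m\ge1$. Then $u=(\operatorname{div}_if)_i$ has pure degree $m-1$, so $\mathbb E\|\nabla u\|^2=(m-1)\mathbb E\|u\|^2$. Integration by parts gives
$$\mathbb E\|u\|^2=\mathbb E\langle f,u^*\rangle,\qquad u_j^*=\sum_i(X_{ij}u_i-\partial_{ij}u_i).$$
Apply (7) to each column of $X$ and sum. This gives $\mathbb E\|u^*\|^2\le(D+m-1)\mathbb E\|u\|^2$. By Cauchy–Schwarz, $\mathbb E\|u\|^2\le(D+m-1)\mathbb E\|f\|^2$.

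Different degrees remain orthogonal after differentiation. Summing over the Hermite expansion of $f$ proves (8).

**Step 2: smoothing the minimizer.** Let $\Phi(X)$ be the minimum in the lemma. For $\|\Theta\|\le r$, the objective is $Lr/\sqrt N$-Lipschitz in $X$ for the operator norm. Hence $\operatorname{Var}\Phi\le L^2r^2/N$, and it suffices to bound $\liminf\mathbb E\Phi$.

Choose a measurable minimizer $\hat\Theta(X)$. Fix $s\in(0,1)$, let $\tilde X$ be an independent copy of $X$, and put
$$X_s=X\cos s+\tilde X\sin s,\qquad\Theta(X)=\mathbb E[\hat\Theta(X_s)\mid X].$$
Then $\|\Theta\|\le r$ and $\partial_{ij}\Theta=\cot s\;\mathbb E[\tilde X_{ij}\hat\Theta(X_s)\mid X]$. Bessel's inequality gives the pointwise bound
$$\sum_{i,j}\|\partial_{ij}\Theta\|^2\le r^2\cot^2s.\tag{9}$$
The entries of $X-X_s$ are independent Gaussians of variance at most $s^2$. Convexity and the Lipschitz bound therefore give
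$$\mathbb E\,\frac1N\sum_i\psi(\xi_i,\Theta x_i)\le\mathbb E\Phi+Lrs\big(1+\sqrt{D/N}\big).\tag{10}$$

**Step 3: decomposing the scores.** Let $\Theta_i$ be the average of $\Theta$ over row $i$. Put $Z_i=\Theta_ix_i$ and $\Gamma=\Theta\Theta^\top$, and define $T_i\in\mathcal H$ by $\langle e,T_i\rangle=\operatorname{div}_i(\Theta^\top e)$. Applying the Poincaré inequality and (7) to each row, and then (9), we get
$$\sum_i\mathbb E\|\Theta-\Theta_i\|^2=O(1),\qquad\sum_i\mathbb E\|\Theta x_i-Z_i-T_i\|^2=O(1).\tag{11}$$
The constants may depend on $s$ but not on $N$.

Let $\chi$ be a smooth real function of $\Gamma$, and apply (8) to $f=\chi(\Gamma)\Theta^\top e$. By (9), $\|\nabla f\|=O(1)$. By the product rule, the vectors $(\operatorname{div}_if)_i$ and $(\chi(\Gamma)\langle e,T_i\rangle)_i$ differ by $O(1)$ in Euclidean norm. Hence
$$\frac1N\sum_i\mathbb E\big[\chi(\Gamma)^2\langle e,T_i\rangle^2\big]\le\kappa\,\mathbb E\big[\chi(\Gamma)^2e^\top\Gamma e\big]+o(1).\tag{12}$$

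**Step 4: passing to the limit.** Let $\iota$ be an independent uniform index. By (12) with $\chi=1$, the tuple $(\xi_\iota,\Gamma,Z_\iota,T_\iota)$ is bounded in $L^2$. Take a subsequence that attains $\liminf\mathbb E\Phi$ and along which this tuple converges in law to $(\xi,\Gamma,Z,T)$. The limit has three properties.

- The variables $\xi$ and $\Gamma$ are independent, since this holds for every $N$.
- Given $(\xi,\Gamma)$, the vector $Z$ is $N(0,\Gamma)$. Indeed, $Z_i$ is $N(0,\Theta_i\Theta_i^\top)$ given $\Theta_i$, and $\Theta_\iota\Theta_\iota^\top-\Gamma\to0$ in probability by (11).
- We have $\mathbb E[TT^\top\mid\Gamma]\preceq\kappa\Gamma$. This follows from (12) and Fatou's lemma, since $\chi$ and $e$ are arbitrary.

By (11) and uniform integrability, the left side of (10) converges to $\mathbb E\psi(\xi,Z+T)$.

Condition on $\Gamma$ and set $S=\Gamma^{1/2}$, so that $\|S\|\le r$. On an enlarged probability space, $Z=SG$ with $G$ standard and independent of $\xi$. The third property puts $T$ in the range of $S$. Thus $T=SU$, where $U=S^+T$ has second moment matrix at most $\kappa I$.

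Replacing $U$ by its conditional mean given $(\xi,G)$ preserves this bound and does not increase $\mathbb E\psi$. So $\mathbb E\psi(\xi,Z+T)$ is at least the infimum in the lemma. Let $s\to0$ in (10). ∎

### C. Proof of Theorem 3

Realize each group as an initial segment of an infinite i.i.d. sequence, and condition on the marks. Almost surely, they satisfy the assumptions of Lemma 4. The block $X'$ with rows $x_i'$ remains standard Gaussian. We use the fact that the extreme singular values of an $N\times D$ Gaussian matrix, $D\le N$, are $\sqrt N\pm\sqrt D+o_P(\sqrt N)$ [23].

**Properties of $\kappa^*$.** By unbiasedness,
$$\mathbb Eh_\xi(Bz)=\mathbb E[\max(Bz)-(Bz)_y].$$
So (3) implies that every witness has $S\ne0$. Define
$$\omega(\kappa)=\min\big\{\mathbb Eh_\xi(Bz+S(G+U)):\ \|B\|^2+\|S\|^2=1,\ U\in\mathcal U_\kappa\big\}.$$
The minimum is attained. Indeed, $\mathcal U_\kappa$ is weakly compact in $L^2$, and the objective is convex and continuous in $U$ and uniformly Lipschitz in $(B,S)$. Hence $\omega(\kappa)>0$ for $\kappa<\kappa^*$.

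We also have $\omega(0)>0$. For $B\ne0$ use Jensen's inequality and (3), and for $B=0$ use $\mathbb E\max(SG)>0$. Since $\omega(\kappa)\ge\omega(0)-C\sqrt\kappa$, it follows that $\kappa^*>0$.

Finally, the witness $(0,I,-G\mathbf 1\{a>0\})$ shows that
$$\kappa^*\le\Pr(a>0)\le1.\tag{13}$$

**Part 1.** Let $\kappa<\kappa^*$. For small $\epsilon>0$, the function $h_\xi^\epsilon(g)=h_\xi(g)-\epsilon a\max g$ is convex. Because $\omega(\kappa)>0$, it also satisfies
$$\mathbb Eh_\xi^\epsilon(Bz+S(G+U))\ge0\quad\text{for all }B,\ S\text{ and }U\in\mathcal U_\kappa.$$
Apply Lemma 4 to $\psi(\xi,g)=h_\xi^\epsilon(Bz+g)$ for each $B$ in a finite net of the unit ball. The empirical objective is uniformly Lipschitz in $B$. Refining the net, we obtain, uniformly over $\|W\|=1$,
$$F(W)\ge\frac\epsilon N\sum_ia_i\max(Wx_i)-o_P(1).\tag{14}$$

It remains to bound this average away from zero. We have $\max g\ge|g_k|/K$ on $\mathcal H$, and some row of $W$ has norm at least $K^{-1/2}$. Let $N_+$ count the samples with $a_i>0$. It suffices to bound
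$$L_1(b)=\frac1{N_+}\sum_{i:a_i>0}|\langle b,x_i\rangle|$$
below over unit vectors $b=(b_0,b')$.

With probability tending to one, $L_1$ is $C$-Lipschitz. Condition (3) implies $\mathbb Ezz^\top\succ0$. The law of large numbers therefore bounds $L_1$ away from zero on $\{\|b'\|\le\sigma\}$, for some fixed $\sigma>0$.

For fixed $b$ with $\|b'\|>\sigma$, multiplying the maximal Gaussian density by the volume of an $\ell_1$ ball gives
$$\Pr(L_1(b)\le2t)\le(5t/\sigma)^{N_+}.$$
This part of the sphere has a $t/C$-net of size at most $(3C/t)^d$. By (13), $\lim N_+/d>1$. For a small constant $t$, a union bound thus gives $L_1\ge t$ throughout this part, with probability tending to one.

By (14), $F(W)>0$ for all $W\ne0$, and Lemma 1 applies.

**Part 2.** We first show that, outside the classical case,
$$\Pr\big(\min\{h_\xi(u),h_\xi(-u)\}<0\big)>0\quad\text{for every }u\in\mathcal H\setminus\{0\}.\tag{15}$$
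Let $k$ maximize $u_k$. Given $y=k$, the variable $\langle w,u\rangle$ has mean $\max u>0$. This proves (15) if $\theta>0$.

If $\theta=0$, some size $c\le K-2$ is in use, and it suffices that $\langle w,u\rangle$ be non-constant given $y=k$. This fails only if $u$ is constant off coordinate $k$. In that event, since $K\ge3$, the argument succeeds for $-u$.

By (15), $\Pr(h_\xi(G)<0)>0$. The witness $(0,I,-G\mathbf 1\{h_\xi(G)>0\})$ then shows that $\kappa^*<1$. Removing Gaussian features can only raise $\inf\hat R$, so we may assume $\kappa^*<\kappa<1$.

Take a witness $(B,S,U)$ at a level below $\kappa$, and choose $e$ with $Se\ne0$. Let $j(\xi)\in\{-1,0,1\}$ minimize $h_\xi(jSe)$. By (15), the triple $(0,S,je-G)$ has strictly negative objective. Mixing it into the witness with a small weight gives, by convexity, a new triple with
$$U\in\mathcal U_\kappa,\qquad T=S(G+U),\qquad\mathbb Eh_\xi(Bz+T)=-2\epsilon<0.$$

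Suppose that $F\ge0$ everywhere. Then $0\in\partial F(0)$, so there are vectors $q_i$ with
$$q_i\in\mathcal C_{\xi_i},\qquad\sum_iq_iz_i^\top=0,\qquad\sum_iq_ix_i'^\top=0.\tag{16}$$
We show that such vectors exist with probability tending to zero.

The last condition in (16) says that the columns of the matrix with rows $q_i$ lie in $\ker X'^\top$. This is a uniformly random subspace of dimension $D=N-d+d_0$. We may therefore replace it by the column space of an $N\times D$ Gaussian matrix with rows $\tilde x_i$, so that $q_i=\Theta\tilde x_i$.

The $q_i$ are uniformly bounded, and $D/N\to1-\kappa<1$. By the singular value bound, there is a constant $r$ such that, with probability tending to one, every solution has $\|\Theta\|\le r$.

For $m>0$, put
$$\psi(\xi,q)=\max_{\|u\|\le m}\big[\langle q,u\rangle-h_\xi(Bz+u)\big].$$
This function satisfies the assumptions of Lemma 4. For $q\in\mathcal C_\xi$, we have $\psi(\xi,q)\le-\langle q,Bz\rangle$. Thus (16) implies
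$$\sum_i\psi(\xi_i,\Theta\tilde x_i)\le0.\tag{17}$$

On the other hand, let $Q=S'(G+U')$ with $\|S'\|\le r$ and $U'\in\mathcal U_{1-\kappa}$. Then $\|Q\|_{L^2}\le2r$, and Lemma 5 gives $\mathbb E\langle T,Q_O\rangle\ge0$. With $T_m=T\mathbf 1\{\|T\|\le m\}$,
$$\mathbb E\psi(\xi,Q)\ge\mathbb E\langle Q_O,T_m\rangle-\mathbb Eh_\xi(Bz+T_m)\ge2\epsilon-(2r+C)\|T-T_m\|_{L^2}.$$
For large $m$, this is at least $\epsilon$, uniformly in $Q$. By Lemma 4 at ratio $1-\kappa$, the probability that (17) holds for some $\|\Theta\|\le r$ tends to zero.

Hence $F$ takes a negative value with probability tending to one, and Lemma 1 applies. ∎

### D. Proof of Theorem 6

In group $c$, we have $\|w\|^2=\frac{K-1}KV_c$ and $\max w=\frac{K-1}K$. Projecting on the direction of $w$ gives
$$\operatorname{dist}^2\big(w,(1-\theta)\Delta\big)\ge\frac{K-1}K\cdot\frac{(V_c-1+\theta)^2}{V_c}.\tag{18}$$
Outside the classical case, this is positive for some group.

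Let $J(t)=\mathbb E\operatorname{dist}^2(G,t\,\mathcal C_\xi)$. This function is continuous, and it tends to infinity by (18). Since $\mathbb Eh_\xi(G)=m_K>0$, we have $J(t)<J(0)$ for small $t>0$. Hence $J$ has a minimizer $t>0$.

Let $Q$ be the projection of $G$ on $t\,\mathcal C_\xi$, and put $T=G-Q$. The map $s\mapsto\mathbb E\|G-sQ\|^2$ is minimized at $s=1$, so $\mathbb E\langle Q,T\rangle=0$. The projection property gives $\langle Q,T\rangle=t\,h_\xi(T)$. Therefore $\mathbb Eh_\xi(T)=0$.

Let $\kappa_0$ be the right side of (4). The laws of $Q$ and $T$ are invariant under permutations of the classes. Hence
$$\mathbb EQ=0,\qquad\mathbb EQQ^\top=\kappa_0I,\qquad\mathbb ETT^\top=(1-\kappa_0)I.$$
So $(0,I,-Q)$ is a witness at level $\kappa_0$. It uses only $(a,v,G)$, and thus remains a witness for any law of $(z,y)$ with $y$ uniform.

Conversely, let $z\equiv1$, and let $(B,S,U)$ have $S\ne0$ and $U\in\mathcal U_\kappa$ with $\kappa<\kappa_0$. Apply Lemma 5 to $S(G+U)$ and $Q=G-T$. Since $Q_O\in t\,\mathcal C_\xi$ and $\mathbb EQ_O=0$,
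$$t\,\mathbb Eh_\xi\big(B+S(G+U)\big)\ge\mathbb E\langle Q_O,S(G+U)\rangle\ge\tfrac12(\kappa_0-\kappa)\|S\|_*>0.$$
There is therefore no witness below $\kappa_0$, which proves (4).

Optimizing first over $t$ rewrites (4) as
$$(K-1)\kappa^*=\sup_{q(\xi,G)\in\mathcal C_\xi}\frac{(\mathbb E\langle q,G\rangle)_+^2}{\mathbb E\|q\|^2}.$$
The numerator is at most $m_K^2$, and (18) bounds the denominator below. This gives the left inequality in (5).

For the right inequality, take $q=a(e_{\arg\max G}-\mathbf 1/K)-v$. The numerator equals $m_K^2$, and the denominator is $\frac{K-1}K$ times the bracket in (5). ∎

### E. Proof of Theorem 8

**Part 1.** Let $k$ maximize $(B_0z)_k$, and put $s_l=(B_0z)_k-(B_0z)_l$. The density assumption gives
$$\mathbb E\sum_{l\ne k}f(s_l)\le C\int_0^\infty f(s)\,ds\quad\text{for every }f\ge0.\tag{19}$$
In particular, $\mathbb Eh_\xi(B_0z)\le\mathbb E\sum_{l\ne k}s_le^{-\beta s_l}\le C/\beta^2$.

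Let $q=a(e_k-\mathbf 1/K)-v$. By (18), $\mathbb E\|q\|\ge\delta_0$ for some $\delta_0>0$ independent of $\beta$. For every $g\in\mathcal H$,
$$h_\xi(B_0z+g)\le h_\xi(B_0z)+\langle q,g\rangle+a\sum_{l\ne k}(2\|g\|-s_l)_+.$$
For $\kappa\le1$, take $U=-\sqrt\kappa\,q/\|q\|$, with $U=0$ if $q=0$, and put $g=(G+U)/\beta$. Then $U\in\mathcal U_\kappa$ and $\|g\|\le(\|G\|+1)/\beta$. Applying (19) conditionally on $G$ gives
$$\mathbb Eh_\xi(B_0z+g)\le C/\beta^2-\delta_0\sqrt\kappa/\beta.$$
We obtain a witness at level $(C/(\delta_0\beta))^2$ whenever this is at most one. Otherwise the claim follows from $\kappa^*\le1$.

**Part 2.** Identify $\mathcal H$ with $\mathbb R$ and write $y=\pm1$. A witness can be scaled so that $|S|=1$. It must satisfy $y(Bz+S(G+U))\ge0$ almost surely. On the event $yBz\le0$, this forces $|U|\ge(ySG)_-$. Hence
$$\mathbb EU^2\ge\tfrac12\Pr(yBz\le0)\ge\tfrac12\,\mathbb E\min_yp(y\mid z)\ge\frac1{C\beta},$$
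where the last step restricts the expectation to $|z|\le1/\beta$. ∎
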